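\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\newcommand{\mean}[1]{\left\langle #1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\He}{\mathrm{He}}
\renewcommand{\Re}{\mathop{\mathrm{Re}}\nolimits}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Firing Rate of Leaky Integrate-and-fire Neurons with Fast Synaptic Currents beyond All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We obtain the firing rate of a leaky integrate-and-fire neuron beyond all orders in the small parameter $\epsilon=\sqrt{\tau_s/\tau_m}$. The neuron has a refractory period and receives finitely many independent Ornstein--Uhlenbeck currents. The reduced threshold and reset, the relative noise strengths, and the ratios of the refractory and synaptic times are held fixed. We prove that the expansion of the mean first passage time in $\epsilon$ is Borel summable, and that it is completed by exponentially small terms whose amplitudes are Borel summable too. For a single current we prove that the expansion diverges, find the exact growth rate of its coefficients, and compute the nonzero leading difference between its Borel sum and the true passage time.
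\end{abstract}

\maketitle

\section{Introduction}

A cortical neuron is driven by thousands of synapses, whose summed current is usually modeled as a noise. The rate at which this noise makes the cell fire is the basic ingredient of the mean-field theory of networks \cite{AB97}. For the leaky integrate-and-fire (IF) neuron in white noise the rate is classical \cite{S51}. Real synapses filter their input, and the rate is then computed by expanding in $\epsilon=\sqrt{\tau_s/\tau_m}$, where $\tau_s$ and $\tau_m$ are the synaptic and membrane time constants.

The first-order term was derived in Refs.~\cite{BS98,FB02} from the theory of kinetic boundary layers \cite{MW85,HDL89,KH98}. Andrieux and Monnai \cite{AM09} included a refractory period $\tau_r$ and also considered several inputs. For one input they found that the threshold and the reset are shifted by $\epsilon\alpha$ and $\epsilon\alpha e^{-\tau_r/\tau_s}$, with $\alpha=-\zeta(1/2)$, and they fitted the next order to simulations. The first-order theory was later extended to modulated input \cite{SDH15}. For one input and $\tau_r=0$, van Vreeswijk and Farkhooi \cite{VF19} derived an integral equation valid for all $\epsilon$, which they solved numerically and expanded formally. To our knowledge it has remained open whether the expansion converges, and how much of the rate it determines.

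Here we address these questions for the leaky neuron as $\epsilon\to0$, the other reduced parameters being fixed. For any finite number of inputs and any ratio $\tau_r/\tau_s$, we show that the mean first passage time (MFPT) has the form
\[
\mean{T}/\tau_m\sim T_0(\epsilon)+\sum_{\kappa\geq1}T_\kappa(\epsilon)\,e^{-\kappa\Delta/\epsilon},
\]
where $\Delta$ is the reduced distance from reset to threshold and $\kappa$ runs over an explicit discrete set. Each function $T_\kappa$ is exactly the Borel sum of its own power series (Theorem~\ref{th1}). For one input we show that the series of $T_0$ diverges, and that $T_1$ does not vanish (Theorem~\ref{th2}). The formula of Ref.~\cite{AM09} is the first-order part of $T_0$.

We do not match boundary layers. We express the passage from one spike to the next through the threshold upcrossings of a neuron that is never reset. This renewal idea also underlies Ref.~\cite{VF19}, whose equation is the forward counterpart of ours. The kernels involved are explicit Gaussian integrals, which we continue to complex $\epsilon$. The one operator that has to be inverted is controlled by the positivity of a variance.

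The same expansion occurs for escape driven by weakly colored noise and for an inertial Brownian particle near an absorbing wall. For one input, our exponents are sums of the boundary-layer decay rates $\sqrt n$ that are familiar from those problems \cite{BP83,MW85,HDL89}.

\section{Leaky IF neurons and synaptic currents}

Below threshold the voltage and the $d$ synaptic currents obey
\begin{equation}
\tau_m\dot V=-V+g_L^{-1}\sum_{k=1}^dI_k,\qquad
\tau_k\dot I_k=-I_k+\mu_k+\sigma_k\sqrt{2\tau_m}\,\dot W_k ,
\end{equation}
with independent Wiener processes $W_k$ and $\sigma_k>0$. Currents with equal time constants can be merged, so we take $\tau_s\equiv\tau_1>\dots>\tau_d$. The neuron fires when $V=V_T$ and restarts from $V_R<V_T$ a time $\tau_r$ later. The currents are not affected by the spikes.

Put $\sigma^2=\sum\sigma_k^2$, $v=(g_LV-\sum\mu_k)/\sigma$, and let $z_k$ be $I_k-\mu_k$ scaled to unit stationary variance. With time in units of $\tau_s$,
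\begin{equation}
\dot v=-av+\epsilon\,q\cdot z,\qquad dz=-Bz\,dt+\sqrt{2B}\,dW,\qquad a=\epsilon^2 .
\label{free}
\end{equation}
Here $B$ is diagonal with entries $b_k=\tau_s/\tau_k\geq1$, and $q_k=\sqrt{b_k}\,\sigma_k/\sigma$. The threshold and reset become $\theta$ and $\eta$. We write $\Delta=\theta-\eta>0$ and $\ell=\Delta/\epsilon$. After a spike with current $z$ the neuron restarts from $(\eta,z^r)$, where
\begin{equation}
z^r_k=\gamma_kz_k+\sqrt{1-\gamma_k^2}\,Z_k,\qquad\gamma_k=e^{-\tau_r/\tau_k},
\end{equation}
and $Z$ is an independent standard normal vector. Note that $|z^r|^2\leq|z|^2+|Z|^2$.

We fix $\theta,\eta,B,q$ and $\tau_r/\tau_s\in[0,\infty]$, the value $\infty$ meaning $\gamma_k=0$. Throughout, $|\epsilon|$ is small. The positive constants $C,c$ may change from line to line and do not depend on $\tau_r/\tau_s$. The standard normal density in any dimension is $\rho$.

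We call Eq.~\eqref{free} without threshold the free process, and use two changes of variables for it. The first is
\begin{equation}
y=(v+\epsilon\,\tilde q\cdot z)/\sqrt D,\qquad\tilde q=(B-a)^{-1}q,\qquad D=\tilde q\cdot B\tilde q=1+O(a).
\end{equation}
Then $y$ is an Ornstein--Uhlenbeck process with generator $a(\partial_y^2-y\partial_y)$. Its stationary covariance with $z_k$ is $\epsilon\beta_k$, where $\beta_k=2b_k\tilde q_k/[(a+b_k)\sqrt D]$.

For the second, note that in the stationary state $z$ given $v$ has mean $\epsilon vh$, with $h=(a+B)^{-1}q/[q\cdot(a+B)^{-1}q]$, and covariance $1+O(a)$. Let $N$ be the lower Cholesky factor of this covariance in an orthonormal basis starting with $q/|q|$, and set
\begin{equation}
z=\epsilon vh+N\xi,\qquad v=\theta+\epsilon N_{11}x .
\end{equation}
Since $q\cdot h=1$ and $N^Tq=N_{11}q$, we have $\dot x=w\equiv q\cdot\xi$. In the stationary state $\xi$ has density $\rho$ and is independent of $x$. The linear equations for $(x,\xi)$ have coefficients holomorphic at $\epsilon=0$, where $\xi=z$.

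We call the value of $\xi$ at an upcrossing of the threshold its mark. Functions of the mark will be taken in the $\epsilon$-independent space
\[
\HH=L^2(\{w>0\},\,w\rho(\xi)\,d\xi),
\]
with inner product $(\cdot,\cdot)$. Its subspace orthogonal to the constants is $\HH_0$.

We shall need the functions
\begin{equation}
\psi_\lambda(y)=\int_0^\infty k^{\lambda-1}e^{ky-k^2/2}\,dk,\qquad S(y)=\int_0^y\psi_1(y')\,dy',
\end{equation}
which satisfy $\psi_\lambda''-y\psi_\lambda'=\lambda\psi_\lambda$ and $S''-yS'=1$. The white-noise MFPT is $\tau_m[S(\theta)-S(\eta)]$.

Finally, we call a function $f(\epsilon)$ with values in a Banach space \emph{summable} if, for every $\varphi<\pi/2$, it is holomorphic for small $\epsilon$ with $|\arg\epsilon|<\varphi$ and satisfies there
\begin{equation}
\Big\|f(\epsilon)-\sum_{j<m}f^{[j]}\epsilon^j\Big\|\leq C_\varphi^{m+1}\,\Gamma(1+m/2)\,|\epsilon|^m\qquad(m\geq0).
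\label{gevrey}
\end{equation}
We use the following standard facts on 2-summability \cite{B00}. Sums and products of summable functions are summable, and so is $f^{-1}$ if $f^{[0]}$ is invertible. On a sector of opening larger than $\pi/2$, the bounds \eqref{gevrey} determine $f$ from its coefficients (Watson's theorem). In particular a summable function that is $O(e^{-c/\epsilon})$ for $\epsilon>0$ is zero. The function is recovered as the Borel sum
\begin{equation}
f(\epsilon)=\epsilon^{-2}\int_0^\infty e^{-s^2/\epsilon^2}\hat f(s)\,2s\,ds,\qquad
\hat f(s)=\sum_j\frac{f^{[j]}s^j}{\Gamma(1+j/2)} .
\label{borel}
\end{equation}
Here $\hat f$ continues to $|\arg s|<\pi/4$, with growth at most $e^{C|s|^2}$ on closed subsectors, and any ray of this sector with $\Re(s^2/\epsilon^2)>0$ may be used.

To verify Eq.~\eqref{gevrey} we use an elementary remark. Suppose that a function is holomorphic in a disc $|\epsilon|<\varrho$, and is bounded by $F$ both in the disc and at a given point $\epsilon$, which may lie outside. Then its Taylor remainder of order $m$ at that point is at most
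\begin{equation}
3F\,(2|\epsilon|/\varrho)^m .
\label{taylor}
\end{equation}
For $|\epsilon|\leq\varrho/2$ this follows by summing the tail with Cauchy's estimate. Otherwise one bounds the function and its first $m$ terms separately.

\section{Stationary firing rate}

Let $p_t(X;x',\xi')$ be the transition density of the free process from the state $X$, and define
\begin{equation}
U_tg(X)=\int_{w'>0}w'\,p_t(X;0,\xi')\,g(\xi')\,d\xi' .
\end{equation}
By Rice's formula \cite{AW09}, $U_tg(X)\,dt$ is the expected sum of $g$ over the marks of the upcrossings in $[t,t+dt]$. Almost surely the threshold is never reached with $w=0$ \cite{AW09}. When $X=(0,\xi)$ lies on the threshold we write $K_tg(\xi)$ for $U_tg(X)$.

As $t\to\infty$, $U_tg$ tends exponentially fast to a multiple of $(1,g)$. For $g\in\HH_0$ we therefore set
\begin{equation}
Kg=\int_0^\infty K_tg\,dt,\qquad Rg(\xi)=\E\int_0^\infty U_tg(\eta,z^r)\,dt ,
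\end{equation}
where $\E$ averages over the restart that follows a spike with mark $\xi$. We split these integrals at a large fixed time $t_0$.

\emph{Short times.} For $t\leq t_0$ put
\[
\mathcal E=(x+tw)^2/t^3+|\xi'-\xi|^2/t+t|\xi|^2 ,
\]
and note that $x^2/t\leq C\mathcal E$. We claim that, for small complex $\epsilon$,
\begin{equation}
\sqrt{\rho(\xi)/\rho(\xi')}\;|p_t(x,\xi;0,\xi')|\leq C\,t^{-(d+3)/2}e^{-c\mathcal E}.
\label{short}
\end{equation}
Scale the first coordinate by $t^{3/2}$ and the others by $t^{1/2}$. The covariance matrix becomes holomorphic in $(t,\epsilon)$ and is positive definite for $\epsilon=0$, $0\leq t\leq t_0$. This gives the prefactor. The scaled difference between the end point and the mean is
\[
\big(-(x+tw)t^{-3/2},\,(\xi'-\xi)t^{-1/2}\big)+\sqrt t\,L(x,\xi),
\]
where $L$ is affine with coefficients holomorphic in $(t,\epsilon)$. Hence the exponent $-I_\epsilon$ on the left of Eq.~\eqref{short} satisfies $|I_\epsilon-I_0|\leq C|\epsilon|(1+\mathcal E)$.

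At $\epsilon=0$ the exponent of the Gaussian density is minus the least action $\frac14\int|B^{-1/2}(\dot z+Bz)|^2$. The square root in Eq.~\eqref{short} cancels the cross term, so
\[
I_0=\min\frac14\int_0^t(\dot z\cdot B^{-1}\dot z+z\cdot Bz)
\]
over paths from $\xi$ to $\xi'$ with $\int q\cdot z=-x$. Along the minimizer $|z-\xi|^2\leq CtI_0$. Together with $x+tw=\int q\cdot(\xi-z)$ and $\int|z|^2\leq4I_0$, this gives $\mathcal E\leq CI_0$ and proves Eq.~\eqref{short}.

For $x=0$ we have $\mathcal E\geq c(w^2+w'^2+|\xi_\perp-\xi'_\perp|^2)/t$, where $\perp$ denotes the part orthogonal to $q$. Multiplication by $\sqrt{w\rho}$ maps $\HH$ onto unweighted $L^2$, and the kernel of $K_t$ is then bounded by $\sqrt{ww'}$ times Eq.~\eqref{short}. The convolution in $\xi_\perp$ has norm $Ct^{(d-1)/2}$. What remains is
\[
\sqrt{ww'}\int_0^\infty t^{-2}e^{-c(w^2+w'^2)/t}\,dt\leq\frac{C}{w+w'},
\]
which is a bounded kernel by Hilbert's inequality. Thus $\int_0^{t_0}K_t\,dt$ is a bounded operator on $\HH$, holomorphic in a disc around $\epsilon=0$.

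At the reset $x=-\ell/N_{11}$, so for real $\epsilon$ we have $\mathcal E\geq c(\ell^2/t+\ell|\xi|+|\xi-\xi'|^2)$. The Cauchy--Schwarz inequality gives
\[
\int_0^{t_0}U_t|g|\,dt\leq Ce^{-c\ell^2}\|g\|\,\Upsilon(\xi),\qquad\Upsilon=\exp\big(|\xi|^2/4-\sqrt{1+|\xi|^2}\big).
\]
During the refractory period the variable $\xi$, computed at $v=\eta$, starts within $O(\epsilon)$ of the mark. It is a linear diffusion whose coefficients are within $O(\epsilon)$ of those of $z$. Its generator therefore maps $\Upsilon$ to at most $(C-|\xi|^2/8)\Upsilon\leq C'-\Upsilon$. So the mean of $\Upsilon$ at the restart is at most $Ce^{|\xi|^2/4-|\xi|/2}$ as a function of the mark, and this belongs to $\HH$. We conclude that
\begin{equation}
\Big\|\E\int_0^{t_0}U_t|g|(\eta,z^r)\,dt\Big\|\leq Ce^{-c\ell^2}\|g\| .
\label{shortreset}
\end{equation}

\emph{Long times.} Put $u=at$, $\omega_k=e^{-b_kt}$ and $\omega_k'=\omega_ke^{-u}$. We have $p_t=\epsilon\iota\tilde p_t$, where $\iota=N_{11}\det N/\sqrt D$ and $\tilde p_t$ is the density in the variables $(y,z)$. The latter has means $e^{-u}y$ and $\omega_kz_k$, variances $1-e^{-2u}$ and $1-\omega_k^2$, and covariances $\epsilon\beta_k(1-\omega'_k)$ between $y$ and $z_k$. Thus
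\begin{equation}
\tilde p_t=\frac{e^{-Y^2/2\Sigma}}{\sqrt{2\pi\Sigma}}\prod_k\frac{e^{-(z_k'-\omega_kz_k)^2/2(1-\omega_k^2)}}{\sqrt{2\pi(1-\omega_k^2)}},
\label{gauss}
\end{equation}
with
\[
Y=y'-e^{-u}y-\epsilon\sum_k\beta_k\frac{(1-\omega_k')(z_k'-\omega_kz_k)}{1-\omega_k^2},\qquad
\Sigma=1-e^{-2u}-a\sum_k\beta_k^2\frac{(1-\omega_k')^2}{1-\omega_k^2}.
\]

Let both points lie on the threshold, and put $\chi=\tanh(u/2)$, $\varsigma=a/\chi$ and $\tilde\theta=\theta/\sqrt D$. Using $1/(1+e^{-u})=(1+\chi)/2$ we find
\[
\frac{\epsilon}{\sqrt\Sigma}=\frac{(1+\chi)\sqrt\varsigma}{2\sqrt{1-\varsigma\Lambda_0}},\qquad
\frac{Y^2}{\Sigma}=\frac{\tilde\theta^2\chi+2\epsilon\tilde\theta\Lambda+\varsigma\Lambda^2}{1-\varsigma\Lambda_0}.
\]
Here $\Lambda$ is affine in $(\xi,\xi')$. Its coefficients and the scalar $\Lambda_0$ are holomorphic in $(\epsilon,\omega,\omega')$ and polynomial in $\chi$. Hence
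\begin{equation}
K_t=\sqrt\varsigma\;\Psi(\epsilon,\omega,\omega',\varsigma,\chi).
\end{equation}
When $\chi$ is bounded and the other arguments are small, the kernel of $\Psi$ is at most $Cw'\rho(\xi')e^{(|\xi|^2+|\xi'|^2)/20}$. So $\Psi$ is holomorphic there, with Hilbert--Schmidt values. It vanishes on $\HH_0$ at $(0,0,0,0,\chi)$, and at the stationary point $(\epsilon,0,0,a,1)$, because its kernel is then a multiple of $w'\rho(\xi')$.

We split $K_t$ into the slow part $\sqrt\varsigma\,\Psi(\epsilon,0,0,\varsigma,\chi)$ and the fast remainder $K_t^{\rm f}$. On $\HH_0$ the integral of the slow part over $u\geq1$ is
\[
\epsilon^{-1}\int_1^\infty\chi^{-1/2}\,\Psi(\epsilon,0,0,a/\chi,\chi)\,du ,
\]
with an integrand that is $O(e^{-u})$. For $|u|\leq2$ and $|t|\geq t_0/2$ we have $\varsigma=(u/\chi)/t$, so the slow part is a convergent series $t^{-1/2}\sum_{i,j\geq0}\Psi_{ij}(\epsilon)u^it^{-j}$. Moreover,
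\[
\int_{t_0}^{1/a}t^{-1/2-j}(at)^i\,dt=\frac{\epsilon^{2j-1}-\epsilon^{2i}t_0^{\,i-j+1/2}}{i-j+1/2}.
\]
The integral of the slow part over $t\geq t_0$ thus continues to a disc, with at most a simple pole at $\epsilon=0$. The residue involves only $\Psi(0,0,0,0,\chi)$, so there is no pole.

For the fast part let $\Omega_\delta$ be the set of $u$ at distance at least $\delta$ from the cuts $\pm i[\pi,\infty)$. On this set $\chi$ is bounded, $|\varsigma|\leq C_\delta(|a|+1/|t|)$, and $\sqrt\varsigma=t^{-1/2}\sqrt{u/\chi}$ is well defined. Given $\varphi<\pi/2$, choose $\delta$ small, then $t_0$ large, then $\epsilon_0$ small. For $|\arg\epsilon|<\varphi$ and $|\epsilon|<\epsilon_0$ we integrate along
\begin{equation}
t\in t_0+e^{-i\arg\epsilon}\,[0,\infty).
\label{ray}
\end{equation}
On this ray $u\in\Omega_\delta$, and $|\omega_k|,|\omega_k'|\leq e^{-(1-\delta)\Re t}$. Therefore $\|K_t^{\rm f}\|\leq Ce^{-(1-\delta)\Re t}$, and by Cauchy's theorem the integral is the analytic continuation from $\epsilon>0$.

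For fixed $t$ on the ray, $K_t^{\rm f}$ is holomorphic with the same bound in the disc
\[
|\epsilon|<\min\big(\epsilon_0,\sqrt{(\pi-\delta)/|t|}\big).
\]
Integrating Eq.~\eqref{taylor} over the ray gives Eq.~\eqref{gevrey}, with coefficients that do not depend on the ray. Hence \emph{$K:\HH_0\to\HH$ is summable}. Cauchy's estimate on the real ray also gives
\begin{equation}
\|K^{[j]}\|\leq C_\delta^{j+1}+C_\delta\,\Gamma(1+j/2)\,[(1-\delta)(\pi-\delta)]^{-j/2}.
\label{growth}
\end{equation}
Since $\delta$ is arbitrarily small, $\hat K$ converges for $|s|<\sqrt\pi$.

\emph{From one spike to the next.} Let $\epsilon>0$, and let $T$ be the first passage time from $X=(v,z)$ with $v<\theta$. In this paragraph only, constants may depend on $\epsilon$. The free process has a quadratic Lyapunov function and a positive transition density, so $\Pr(T>t)\leq C(1+|X|^2)e^{-ct}$ \cite{MT09}. The Cauchy--Schwarz inequality and Gaussian tail bounds then give
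\begin{equation}
\sum_{j\geq0}\E_X\Big[1_{T>j}\sup_{j\leq t\leq j+1}(1+|v_t|)\,e^{|z_t|^2/20}\Big]\leq C(1+|X|^2)\,e^{|z|^2/10}.
\label{ui}
\end{equation}
Dynkin's formula therefore holds up to time $T$ for smooth functions that the generator maps to a constant and that are $O((1+|v|)e^{|z|^2/20})$ on $v\leq\theta$. Furthermore, for $f\in\HH$ the expectation of $|f(\xi_T)|$ after a restart is finite. Indeed, Eq.~\eqref{shortreset} covers $T\leq t_0$. The event $T-t_0\in(j,j+1]$ contributes at most $\E[1_{T>j}\int_{t_0}^{t_0+1}U_t|f|(X_j)\,dt]$, and for these times $U_t|f|\leq C\|f\|e^{|z|^2/20}$ by Eq.~\eqref{gauss}. So Eq.~\eqref{ui} applies.

Write $K^{(s)}=\int_0^\infty e^{-st}K_t\,dt$ for $s>0$. Separating the first upcrossing from the later ones gives
\[
\int_0^\infty e^{-st}U_tg(X)\,dt=\E_X\big[e^{-sT}(g+K^{(s)}g)(\xi_T)\big].
\]
For $g\in\HH_0$ the estimates above show that $\int|K_tg|\,dt\in\HH$, so we may let $s\to0$. If $P$ denotes the Markov operator that leads from the mark of one spike to the next, we obtain
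\begin{equation}
P(1+K)g=Rg\qquad(g\in\HH_0).
\label{renewal}
\end{equation}

To invert $1+K$, take the free process in its stationary state, with upcrossings at times $t_i>0$ and marks $\xi_i$. The mean square of $\sum_ie^{-st_i}g(\xi_i)$ is a positive multiple of $\|g\|^2+2\Re(g,K^{(s)}g)$. This quantity is therefore nonnegative. Letting $s\to0$ and then $\epsilon\to0$ gives
\[
\Re\big(g,(1+K^{[0]})g\big)\geq\tfrac12\|g\|^2\qquad(g\in\HH_0).
\]
By the Lax--Milgram lemma, the compression of $1+K^{[0]}$ to $\HH_0$ is invertible. For small $\epsilon$ every $f\in\HH$ thus has a unique decomposition
\begin{equation}
f=\bar f+(1+K)Jf,\qquad\bar f\in\mathbb C,\quad Jf\in\HH_0 .
\label{decomp}
\end{equation}
The maps $f\mapsto\bar f$ and $J$ are summable, and $J1=0$. Equation~\eqref{renewal} becomes $Pf=\bar f+RJf$.

\emph{The reset.} It remains to evaluate $R$. Define $e^{-2u_*}=1-a|\beta|^2$ and $\hat y=e^{u_*}(y'-\epsilon\beta\cdot z')$. The stationary density is $p_\infty=e^{u_*}\rho(\hat y)\rho(z')$, and $u_*<at_0$ for large $t_0$. Let
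\[
\mathsf m_u(y,\hat y)=(1-e^{-2u})^{-1/2}\exp\frac{2e^{-u}y\hat y-e^{-2u}(y^2+\hat y^2)}{2(1-e^{-2u})}
\]
be Mehler's kernel. The Taylor series of Eq.~\eqref{gauss} in $\omega$, at fixed $u$, is
\begin{equation}
\tilde p_t=\sum_{n\in\mathbb N_0^d}\frac{\omega^n}{n!}\,\He_n(z-\epsilon\beta\partial_y)\,(-\partial_{z'})^n\big[p_\infty\,\mathsf m_{u-u_*}(y,\hat y)\big].
\label{modes}
\end{equation}
Here $\He_n$ is a product of Hermite polynomials and $\partial_{z'}$ is taken at fixed $y'$. To see this, take the Fourier transform in $(y',z')$ with variables $(l_0,l)$. It depends on $\omega$ only through the factors
\[
\exp\big[il_k\omega_k(z_k-\epsilon\beta_k\,il_0e^{-u})-(il_k\omega_k)^2/2\big],
\]
which generate the Hermite polynomials, and $il_0e^{-u}$ acts as $\partial_y$.

For $y\leq\hat y$ the Green function of the Ornstein--Uhlenbeck process \cite{BS02}, and its finite part at $\lambda=0$, are
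\begin{equation}
\int_0^\infty e^{-\lambda u}\mathsf m_u\,du=\frac{\psi_\lambda(y)\psi_\lambda(-\hat y)}{\Gamma(\lambda)},\qquad
\int_0^\infty(\mathsf m_u-1)\,du=S(y)+S(-\hat y)+\ln2 .
\label{green}
\end{equation}
Accordingly, for $n\neq0$ we put $\kappa_n=\sqrt{n\cdot b}$ and $\lambda=\kappa_n^2/a$, and define
\begin{align}
F_n(v,z)&=\He_n(z-\epsilon\beta\partial_y)\psi_\lambda(y)/\psi_\lambda(\theta),\qquad F_n^r(\xi)=e^{\kappa_n\ell}\,\E F_n(\eta,z^r),\\
L_ng&=\frac{\iota\,e^{-\lambda u_*}\psi_\lambda(\theta)}{\epsilon\,n!\,\Gamma(\lambda)}\int_{w'>0}w'g\,(-\partial_{z'})^n[p_\infty\psi_\lambda(-\hat y)]\,d\xi',\\
L_0g&=\frac\iota\epsilon\int_{w'>0}w'g\,p_\infty S(-\hat y)\,d\xi' .
\end{align}
The integrals run over the threshold, where $p_\infty$ is a multiple of $\rho(\xi')$ and $\hat y=\theta$ at $\epsilon=0$. Since $|S(y)|\leq Ce^{|y|^2}$, the functional $L_0$ on $\HH_0$ is holomorphic in a disc.

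The other quantities are summable. To show this, substitute $k=\sqrt\lambda\,H(r)$ in $\psi_\lambda$, where $H$ is the increasing solution of $H^2-1-2\ln H=r^2$, as in the usual steepest-descent treatment of the gamma function. For $\lambda=\kappa^2/\epsilon^2$ we get, up to a factor independent of $y$,
\[
\psi_\lambda(y)\propto e^{\kappa y/\epsilon}\int_{-\infty}^\infty e^{-s^2/2}\exp\Big[sy\,\frac{H(r)-1}{r}\Big]\frac{H'(r)}{H(r)}\,ds,\qquad r=\epsilon s/\kappa .
\]
The singularities of $H$ lie at $r^2\in2\pi i\mathbb Z\setminus\{0\}$. In the unit disc and in closed subsectors of $|\arg(\pm r)|<\pi/4$, the ratio $(H-1)/r$ is bounded and $H'/H=r/(H^2-1)=O(1+|r|)$. Rotate the line of integration by $-\frac12\arg\epsilon$, and apply Eq.~\eqref{taylor} with $\varrho=c/(1+|s|)$ and $F=C(1+|s|)e^{-c|s|^2+C|sy|}$. Since $H'(0)=1/\sqrt2$, this gives
\begin{equation}
\psi_\lambda(y)=\psi_\lambda(0)\,e^{\kappa y/\epsilon}\,\Xi(\epsilon,y),\qquad\Xi(0,y)=e^{y^2/4},
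\label{wkb}
\end{equation}
where $\Xi$ is entire in $y$ and satisfies Eq.~\eqref{gevrey} with an extra factor $e^{C_\varphi|y|^2}$.

The duplication formula gives $2\psi_\lambda(0)\psi_\lambda'(0)=\sqrt{2\pi}\,\Gamma(\lambda)$, so $\psi_\lambda(0)^2/[\epsilon\Gamma(\lambda)]$ is summable. On the threshold $(y-\theta)/\epsilon$ and $(\hat y-\theta)/\epsilon$ are affine in the mark, with holomorphic coefficients. At the restart $(y-\eta)/\epsilon$ is likewise affine in $(\xi,Z)$. Every derivative of $\psi_\lambda$ above comes with a factor $\epsilon$. It follows that $L_n$, $F_n^r$ and the restriction of $F_n$ to the threshold are summable in the norm of $\HH$.

We now prove that for every $M>0$, as $\epsilon\downarrow0$,
\begin{equation}
Rg=L_0g+\sum_{0<\kappa_n<M}e^{-\kappa_n\ell}F_n^r\,L_ng+O(e^{-M\ell}\|g\|)\quad\text{in }\HH .
\label{R}
\end{equation}
Times $t\leq t_0$ are negligible by Eq.~\eqref{shortreset}. For $t\geq t_0$, start at $v=\eta$ and let $\omega$ be complex with $|\omega_k|\leq2e^{-t_0}$. Then
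\[
\Sigma=(1-e^{-2u})[1+O(a+1/t_0)],\qquad Y=(\theta-e^{-u}\eta)/\sqrt D+O(\epsilon)(|z|+|z'|).
\]
Since $(\theta-e^{-u}\eta)^2/(1-e^{-2u})\geq c/u-C$, we obtain
\[
|\epsilon\tilde p_t|\leq Ce^{-c\ell^2/t}\rho(\xi')\,\mathcal W,\qquad\mathcal W=e^{(|z|^2+|z'|^2)/20}.
\]
By Cauchy's estimate, the $n$th term of Eq.~\eqref{modes} obeys this bound with an extra factor $2^{-|n|}e^{-\kappa_n^2(t-t_0)}$. After integration over $t$, the terms with $\kappa_n\geq M'$ sum to $O(e^{-cM'\ell})\rho\mathcal W$. We choose $M'\geq M$ with $cM'\geq M$.

For each of the finitely many other terms we replace the time integral by the right-hand side of Eq.~\eqref{green}. For $n=0$ we first subtract $1$ from $\mathsf m$, which is allowed because $g\in\HH_0$; the terms $S(y)+\ln2$ drop out for the same reason. The error is estimated in two regions.
\begin{enumerate}
\item[(i)] If $|z|,|z'|\leq c\ell$ with $c$ small, then $y$ and $\hat y$ are bounded and $\hat y-y\geq\Delta/2$. The only error comes from the range $u_*<u<at_0$. There $\mathsf m$ and its derivatives are $O(e^{-c\ell^2})$, and the subtracted constant again does not contribute.
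\item[(ii)] Elsewhere both kernels are $O(\ell\rho\mathcal W)$, and hence $O(e^{-c\ell^2}\rho\mathcal W^2)$.
\end{enumerate}
A kernel bounded by $\rho(\xi')\mathcal W^2$, averaged over the restart, defines a bounded operator on $\HH$. Finally, the terms with $M\leq\kappa_n<M'$ are $O(e^{-M\ell})$ by their explicit form. This proves Eq.~\eqref{R}.

\emph{The rate.} Define the summable functionals $\nu(f)=\bar f+L_0Jf$ and $\nu_n=L_nJ$. They satisfy $\nu(1)=1$ and $\nu_n(1)=0$. We have shown that
\begin{equation}
Pf=\nu(f)+Qf,\qquad Qf=\sum_{0<\kappa_n<M}e^{-\kappa_n\ell}\,\nu_n(f)\,F_n^r+O(e^{-M\ell}\|f\|).
\label{P}
\end{equation}
In particular $Q1=0$ and $\|Q\|\leq Ce^{-\ell}$. Therefore $P^j=\nu\sum_{i<j}Q^i+Q^j$ converges in norm to $\Pi=\nu(1-Q)^{-1}$, which is an invariant probability for the marks.

From any initial state below threshold the first mark has a density, by Rice's formula. The law of the $j$th mark thus tends to $\Pi$ in total variation, and the ergodic theorem applies to the successive passage times. Dynkin's formula for $S(y)$ gives $a\E_XT=\E_XS(y_T)-S(y)$. Returning to physical time, the stationary MFPT is exactly
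\begin{equation}
\frac{\mean T}{\tau_m}=\Pi(G)=\sum_{j\geq0}\nu(Q^jG),\qquad G(\xi)=S(y)-\E S(y^r),
\label{exact}
\end{equation}
where $y$ and $y^r$ are the values at the spike and at the restart. The function $G$ is holomorphic at $\epsilon=0$ with values in $\HH$, and
\begin{equation}
G=S(\theta)-S(\eta)+\epsilon\sum_k\frac{q_k}{b_k}\,[S'(\theta)-\gamma_kS'(\eta)]\,\xi_k+O(\epsilon^2).
\label{G}
\end{equation}

We insert Eq.~\eqref{P} into Eq.~\eqref{exact} and collect equal exponents. Their amplitudes are the finite sums
\begin{equation}
T_0=\nu(G),\qquad
T_\kappa=\sum_{j\geq1}\ \sum_{\kappa_{n_1}+\dots+\kappa_{n_j}=\kappa}\nu(F^r_{n_1})\,\nu_{n_1}(F^r_{n_2})\cdots\nu_{n_j}(G),
\label{Tk}
\end{equation}
and are summable. By Eq.~\eqref{G}, $T_\kappa=O(\epsilon)$ for $\kappa>0$.

The radius $\sqrt\pi$ found in Eq.~\eqref{growth} passes from $\hat K$ to $\hat T_0$. Indeed, the norm $\|f\|_s=\sum_j\|f^{[j]}\|s^j/\Gamma(1+j/2)$ is submultiplicative, so products preserve the radius. So do inverses, because $\|(\epsilon f)^j\|_s\leq s^j\|f\|_s^j/\Gamma(1+j/2)$ makes the Neumann series converge. We have established the following result.

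\begin{theorem}\label{th1}
Fix $d\geq1$, $B$, $q$, $\theta>\eta$ and $\tau_r/\tau_s\in[0,\infty]$. For small $\epsilon>0$ the long-time firing rate of the leaky neuron is almost surely $\Phi=1/(\tau_r+\mean T)$, with $\mean T$ given by the convergent series \eqref{exact}. Let $\mathcal K$ be the set of finite sums of the numbers $\sqrt{n\cdot b}$, $n\in\mathbb N_0^d$. For every $M>0$,
\begin{equation}
\frac{\mean T}{\tau_m}=\sum_{\kappa\in\mathcal K,\ \kappa<M}T_\kappa(\epsilon)\,e^{-\kappa\Delta/\epsilon}+O(e^{-M\Delta/\epsilon}),
\label{main}
\end{equation}
uniformly in $\tau_r/\tau_s$. Each $T_\kappa$ satisfies Eq.~\eqref{gevrey} and is the Borel sum \eqref{borel} of its power series. The Borel transform $\hat T_0$ converges for $|s|<\sqrt\pi$.
\end{theorem}

The series of $T_0$ is therefore the asymptotic expansion of $\mean T/\tau_m$. By Eq.~\eqref{gevrey}, its first $\lfloor c/\epsilon^2\rfloor$ terms, with $c$ small, give $T_0$ up to $O(e^{-c'/\epsilon^2})$. They give the MFPT up to $O(\epsilon e^{-\Delta/\epsilon})$.

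\section{A single synaptic input}

We now take $d=1$ and show that both this error and the radius $\sqrt\pi$ are of the exact exponential order. Here $y=(1-a)v+\epsilon z$, $\beta=2/(1+a)$, $\kappa_n=\sqrt n$ and $\gamma=e^{-\tau_r/\tau_s}$. We write
\[
S_\gamma=S'(\theta)-\gamma S'(\eta),
\]
which is positive because $S'$ is positive and increasing.

The generator $a(\partial_y^2-y\partial_y)+\partial_z^2-z\partial_z+2\epsilon\,\partial_y\partial_z$ annihilates $F_n$, by the differential equations for $\He_n$ and $\psi_\lambda$. Dynkin's formula then gives $PF_n=e^{-\sqrt n\ell}F_n^r$. Comparison with Eq.~\eqref{P} shows that $\nu(F_n)$ is exponentially small, so it vanishes by Watson's theorem. The same argument applies next to $[\nu_1(F_n)-\delta_{n1}]F_1^r$. Thus
\begin{equation}
\nu(F_n)=0,\qquad\nu_1(F_n)=\delta_{n1}\qquad(n\geq1),
\label{biorth}
\end{equation}
also for complex $\epsilon$. At $\epsilon=0$ the functional $\nu$ is a probability measure $\nu_*$ on $z>0$, being the limit of $\Pi$. On the threshold $F_n$ tends to
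\[
\phi_n(z)=e^{\sqrt nz}\,\He_n(z-2\sqrt n),\qquad\phi_n''-z\phi_n'+\sqrt n\,z\phi_n=0 .
\]

We use the half-range completeness theorem of Beals and Protopopescu \cite{BP83}. Let $\mathcal M$ be the closed span of the $\phi_n$, $n\geq1$, in $L^2(\mathbb R,|z|\rho\,dz)$. The theorem states that every element of $\HH$ is the restriction to $z>0$ of a constant plus an element of $\mathcal M$.

In particular $z=\alpha+f(z)$ for $z>0$, with $f\in\mathcal M$. The constant is the Milne length $\alpha=-\zeta(1/2)$ \cite{MW85,HDL89}. By Eq.~\eqref{biorth} we have $\nu_*(z)=\alpha$, so Eq.~\eqref{G} gives
\[
T_0=S(\theta+\epsilon\alpha)-S(\eta+\epsilon\alpha\gamma)+O(\epsilon^2),
\]
which is the formula of Ref.~\cite{AM09}.

We also need the sign of $A=\nu_1^{[0]}(z)$. Let $\mean{\cdot}_\rho$ be the Gaussian average and $\check g(z)=g(-z)$. The equation for $\phi_n$ gives
\[
\mean{z\phi_n}_\rho=\mean{z^2\phi_n}_\rho=\mean{z\phi_n\check\phi_m}_\rho=0,\qquad\mean{z\phi_1\phi_n}_\rho=2e^2\delta_{n1}.
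\]
The function $f_0=\alpha+f-z$ vanishes for $z>0$, so $g\mapsto-\mean{zf_0\check g}_\rho$ is a bounded functional on $\HH$. It maps $1$ to $1$ and every $\phi_n$ to $0$, and hence equals $\nu_*$. By Eq.~\eqref{biorth},
\begin{equation}
2e^2A=\mean{z\phi_1f}_\rho=\mean{z\phi_1f_0}_\rho=\nu_*\big(e^{-z}(z+2)\big)>0 .
\label{A}
\end{equation}
Equation~\eqref{G} now gives $\nu_1(G)=\epsilon AS_\gamma+O(\epsilon^2)$.

\emph{The first exponential term.} We have $T_1=\nu(F_1^r)\,\nu_1(G)$. By Eq.~\eqref{wkb}, $F_1^r$ tends to $e^{(\eta^2-\theta^2)/4}\,\E\phi_1(z^r)$. Averaging over $Z$ gives
\begin{equation}
\nu(F_1^r)=-e^{(\eta^2-\theta^2)/4}A_\gamma+O(\epsilon),\qquad
A_\gamma=e^{(1-\gamma^2)/2}\,\nu_*\big(e^{\gamma z}(1+\gamma^2-\gamma z)\big).
\label{Agamma}
\end{equation}
The mean of $z$ under the normalized weight $e^{\gamma z}\nu_*$ increases with $\gamma$. It equals $2$ at $\gamma=1$, because $\nu_*(\phi_1)=0$. Since $1+\gamma^2-2\gamma>0$ for $\gamma<1$, we have $A_\gamma>0$ in that case.

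For $\gamma=1$ we need one more order. Equation~\eqref{wkb} gives, for $v=\theta$ and $v=\eta$,
\[
F_1(v,z)=\frac{\psi_\lambda((1-a)v)}{\psi_\lambda(\theta)}\Big\{\phi_1(z)+\frac{\epsilon v}{2}\,e^z[z(z-2)-2]+O(\epsilon^2)\Big\}.
\]
The functional $\nu$ annihilates the braces at $v=\theta$. Subtracting, and using $\nu_*(\phi_1)=0$, we find
\begin{equation}
\nu(F_1^r)=\tfrac12\epsilon\Delta\,e^{(\eta^2-\theta^2)/4}A'+O(\epsilon^2),\qquad A'=\nu_*\big(e^z[2-(z-2)^2]\big).
\label{Aprime}
\end{equation}
To see that $A'>0$, use $\nu_*(\phi_1)=\nu_*(\phi_2)=0$ to write $A'=\nu_*(e^z\Theta)$, where
\[
\Theta=2-(z-2)^2+\tfrac52(z-2)+e^{kz}[(z-2\sqrt2)^2-1],\qquad k=\sqrt2-1 .
\]
The derivative $\Theta''=e^{kz}\{[k(z-2\sqrt2)+2]^2-2-k^2\}-2$ changes sign once on $z>0$, from negative to positive, at a point below $2\sqrt2$. We have $\Theta'(2\sqrt2)<0<\Theta'(3)<0.3$ and $\Theta(3)>0.13$. On the convex part, therefore, $\Theta>0.13-0.3(3-2\sqrt2)>0$. Since $\Theta(0)=0$, it is also positive on the concave part.

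\emph{Divergence.} We use the standard device of comparing two sums of the same series on adjacent sectors \cite{B00}. For $0<\arg\epsilon<\pi$, replace $\arg\epsilon$ by $\arg\epsilon-\pi/2$ in the ray \eqref{ray}, and leave the short-time and slow parts unchanged. Now $u$ goes to infinity in the left half plane, but it still lies in $\Omega_\delta$. The same estimates give an operator $K^-$ that satisfies Eq.~\eqref{gevrey} on the rotated sectors, with the same coefficients as $K$.

Define $J^-$ and $T_0^-$ from $K^-$ as before. Applying $\nu$ to the decomposition \eqref{decomp} of $G$ for $K^-$ yields
\begin{equation}
T_0-T_0^-=-\nu\big((K-K^-)J^-G\big).
\label{diff}
\end{equation}

Take $\arg\epsilon=\pi/4$ and $\delta=1/10$. Then $\lambda=1/a=-i/|a|$ and $\Re t={\rm Im}\,u/|a|$. The difference $K-K^-$ is the integral of $K^{\rm f}_t$ along a wedge in the $u$ plane, which comes in from the direction $3\pi/4$ and leaves in the direction $\pi/4$. We raise its vertex to $2i$, staying in $\Omega_\delta$. The terms of degree at least two in $(\omega,\omega')$ then contribute $O(e^{-3.6/|a|})$.

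The linear term is the term $n=1$ of Eq.~\eqref{modes}. After a shift by $u_*$ it involves the wedge integral of $e^{-\lambda u}\mathsf m_u$. In this integral we raise the vertex further to $4i$, where the wedge contributes $O(e^{-4/|a|+C|y|^2+C|\hat y|^2})$. In doing so we leave behind a loop around the branch point $i\pi$, with legs in the direction $\pi/4$. Since $\mathsf m_{u+i\pi}(y,\hat y)=\mathsf m_u(y,-\hat y)$, the loop is evaluated by the identity
\begin{equation}
\oint e^{-\lambda u}\,\mathsf m_u(y,\hat y)\,du=\frac{\psi_\lambda(y)\psi_\lambda(-\hat y)+\psi_\lambda(-y)\psi_\lambda(\hat y)}{\Gamma(\lambda)} .
\label{loop}
\end{equation}
Here the contour comes from infinity, circles $0$, and leaves on the principal branch.

To prove Eq.~\eqref{loop}, take $\lambda>0$ and legs along the positive axis. Both sides solve the equation of $\psi_\lambda$ in each variable and are even under $(y,\hat y)\to(-y,-\hat y)$. At the origin both have the value ${\rm B}(\frac\lambda2,\frac12)$ and the mixed derivative ${\rm B}(\frac{\lambda+1}2,-\frac12)$, where ${\rm B}$ is the beta function. So they coincide. Rotating the legs continues the identity to $\arg\lambda=-\pi/2$.

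The loop around $i\pi$ thus equals $e^{-i\pi\lambda}[\psi_\lambda(y)\psi_\lambda(\hat y)+\psi_\lambda(-y)\psi_\lambda(-\hat y)]/\Gamma(\lambda)$. The first product contributes a multiple of $F_1$ to $(K-K^-)g$, and $\nu$ annihilates it by Eq.~\eqref{biorth}. The second contributes
\[
e^{-i\pi/a}\,\frac{(z-\epsilon\beta\partial_y)\psi_\lambda(-y)}{\psi_\lambda(\theta)}\,L_1g
=e^{-i\pi/a-2\theta/\epsilon}\,[e^{-z}(z+2)+O(\epsilon)]\,L_1g .
\]
Since $L_1J^-G=\epsilon AS_\gamma+O(\epsilon^2)$ and $\pi<3.6$, Eqs.~\eqref{A} and \eqref{diff} give
\begin{equation}
T_0-T_0^-=-2e^2A^2S_\gamma\,\epsilon\,e^{-i\pi/a-2\theta/\epsilon}\,[1+O(\epsilon)].
\label{stokes}
\end{equation}
The modulus of this difference is $\exp[-\pi/|a|+O(1/|\epsilon|)]$.

Suppose that $\hat T_0$ had a radius of convergence larger than some $s_0>\sqrt\pi$. Write $T_0$ and $T_0^-$ as the integrals \eqref{borel} along $\arg s=\pi/4\mp\delta'$. In their difference, the two segments $|s|\leq s_0$ can be replaced by the arc that joins their ends. The difference is then $O(|a|^{-1}e^{-s_0^2\cos(2\delta')/|a|})$, which contradicts Eq.~\eqref{stokes} for small $\delta'$. So the radius is exactly $\sqrt\pi$, and we have proved the following.

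\begin{theorem}\label{th2}
Let $d=1$, and fix $\theta>\eta$ and $\tau_r/\tau_s\in[0,\infty]$. The coefficients of the expansion of $\mean T/\tau_m$ in powers of $\epsilon$ satisfy
\begin{equation}
\limsup_{j\to\infty}\Big|\frac{T_0^{[j]}}{\Gamma(1+j/2)}\Big|^{1/j}=\frac1{\sqrt\pi},
\end{equation}
so the expansion diverges for every $\epsilon\neq0$. As $\epsilon\downarrow0$, its Borel sum differs from the MFPT by
\begin{equation}
\frac{\mean T}{\tau_m}-T_0(\epsilon)=AS_\gamma\,e^{(\eta^2-\theta^2)/4}\,e^{-\Delta/\epsilon}\,[1+O(\epsilon)]\times
\begin{cases}-A_\gamma\,\epsilon,&\tau_r>0,\\[2pt] \tfrac12A'\Delta\,\epsilon^2,&\tau_r=0,\end{cases}
\end{equation}
where $S_\gamma$ and the constants $A$, $A_\gamma$, $A'$ of Eqs.~\eqref{A}--\eqref{Aprime} are strictly positive.
\end{theorem}

\section{Conclusions}

We have determined how the fast-synapse expansion is related to the true firing rate of a leaky IF neuron with a refractory period and finitely many Gaussian inputs. For small $\epsilon$ and fixed reduced parameters, the expansion of the MFPT has a unique Borel sum. The remaining part is described, to every exponential order, by Eq.~\eqref{main}.

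Two small scales appear. The scale $e^{-\Delta/\epsilon}$ measures how much the current at one spike remembers the previous spike, and no power of $\epsilon$ detects it. The much smaller scale $e^{-\pi/\epsilon^2}$ comes from the singularity of the membrane propagator at the imaginary time $i\pi\tau_m$. For one input the second scale makes the series diverge, while the first makes its Borel sum miss the rate. As $\epsilon\to0$ the true rate lies above the summed one if $\tau_r/\tau_s$ is fixed and positive, and below it if $\tau_r=0$.

Some limits remain. We have proved divergence and $T_1\neq0$ only for one input. We have not estimated how small $\epsilon$ must be. The proofs use the Gaussian form of the free process, and they do not cover nonlinear IF neurons.

\end{document}
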